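# Large coefficients improve the convergence rates of neural net type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare sigmoid nets with one hidden layer and unrestricted output coefficients with nets whose coefficients have absolute sum at most β. The inner weights are free in both cases. Already in three variables there are unrestricted nets with K nodes whose approximation under the bound β needs order (K/log(βK))³ nodes. The gap also occurs on natural smoothness classes. Unrestricted nets approximate the Sobolev solutions of every linear differential system with constant coefficients at the m-dimensional rate, up to logarithms, where m is the dimension of the complex zero set of the system. For elliptic equations, among others, this reduction of dimension is lost completely if log β = K^{o(1)}. For the conditional log-hazard function in a censoring model, a slowly increasing coefficient bound therefore slows the complexity regularized ML-estimator by a power of the sample size.

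Keywords: neural net estimators, size of coefficients, dimension reduction, censoring model, hazard function

## 1 Introduction

Döhler and Rüschendorf (2001), cited below as DR, study sieved maximum likelihood estimation of a conditional log-hazard function by neural nets. With $\sigma(u)=1/(1+e^{-u})$, their sieves are built from the classes

$$\mathcal F(\beta,K)=\Big\{z\mapsto\sum_{j=1}^K c_j\sigma(a_j\cdot z+b_j):\ a_j\in\mathbb R^d,\ b_j,c_j\in\mathbb R,\ \sum_j|c_j|\le\beta\Big\}\tag{1.1}$$

on $Q=[0,1]^d$. Write $\mathcal F(K)=\mathcal F(\infty,K)$. The approximation theorems of Mhaskar (1996) and Maiorov and Meir (2000) concern $\mathcal F(K)$, but covering numbers are much easier to control for finite $\beta$. DR therefore ask whether the approximation results survive a slowly increasing bound $\beta$.

For full Sobolev balls of sufficiently high smoothness they do, up to logarithms (Proposition 3.4). One might conclude that large coefficients are only an artefact of certain proofs. We show that they can change the exponent of the rate. Let $d\ge2$.

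* There are nets in $\mathcal F(K)$ which cannot be approximated to a small fixed relative error in $\mathcal F(\beta,K')$ unless $K'\ge c\,(K/\log(\beta K))^{\min(d,3)}$ (Theorem 3.2).
* Let a function of smoothness $p$ satisfy a linear system with constant coefficients whose complex zero set has dimension $m$. Then $\mathcal F(K)$ approximates it at the rate $K^{-p/m}$, up to logarithms (Theorem 2.4). For a single elliptic equation $m=d-1$, but the worst-case error of $\mathcal F(\beta,K)$ is at least $c\,(K^{1/d}\log(\beta K))^{-p}$ (Theorem 3.3).
* A complexity regularized ML-estimator with unrestricted coefficients attains the rate $n^{-2p/(2p+m)}$, up to logarithms, without knowledge of $p$ or of the system. With a slowly increasing coefficient bound, its rate in the elliptic case is no better than $n^{-2p/(2p+d)-o(1)}$ (Theorem 4.1).

Weight reduction has been studied for threshold circuits by Goldmann, Håstad, and Razborov (1992) and for ReLU nets by Vardi and Shamir (2020). Their general simulations add layers. Approximation under norm constraints is treated in Yang and Zhou (2025), Attali (2026) and Li, Shen, Yang, and Zhang (2026). I know of no earlier polynomial gap in the number of nodes, in fixed dimension, between $\mathcal F(K)$ and sigmoid nets with polynomially bounded coefficients and free inner weights.

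We use the censoring model of DR and of Kooperberg, Stone, and Truong (1995). Let $T$ be a survival time, $U\in[0,1]$ a censoring time and $X\in[0,1]^k$ a covariate, with $T$ and $U$ independent given $X$. Put $d=k+1$ and $z=(t,x)$. We observe $n$ independent copies $(y_i,\delta_i,x_i)$ of $(T\wedge U,1_{\{T\le U\}},X)$. The conditional log-hazard function $\alpha_0$ is assumed to satisfy $|\alpha_0|\le L$ on $Q$. The log-likelihood is

$$L_n(\alpha)=\sum_{i=1}^n\Big(\delta_i\alpha(y_i,x_i)-\int_0^{y_i}e^{\alpha(t,x_i)}\,dt\Big).$$

The loss is $\Delta(\alpha)=EL_1(\alpha_0)-EL_1(\alpha)$. By formula (1.3) of DR,

$$\Delta(\alpha)=\int_Q P(U\ge t\mid X=x)\,\big(e^{\alpha-\alpha_0}-1-(\alpha-\alpha_0)\big)\,dP^{(T,X)}.\tag{1.2}$$

For a finite family $P=(P_j)$ of real polynomials in $d$ variables let

$$V=\{\zeta\in\mathbb C^d:\ P_j(\zeta)=0\text{ for all }j\},\qquad m=\dim_{\mathbb C}V,$$

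and assume $m\ge1$. For an integer $p\ge1$ and $1\le q\le\infty$, let $W^p_q(P)$ be the set of real $f$ in the unit ball of the Sobolev space $W^p_q(Q)$ which satisfy $P_j(\partial)f=0$ for all $j$, as distributions in the interior of $Q$. The Cox model and additive models have $m=1$. The models of Kooperberg, Stone, and Truong with interactions of at most $m$ variables are obtained by annihilating all mixed derivatives in $m+1$ distinct variables. One nonconstant polynomial gives $m=d-1$.

Constants $c,C>0$ may change from line to line and do not depend on $n$, $K$, $N$ or $\beta$. The dot product on $\mathbb C^d$ is bilinear. We write $\operatorname{dist}_q$ for distance in $L^q(Q)$.

## 2 Approximation rates for nets with unrestricted coefficients

Solutions of systems with constant coefficients are superpositions of exponentials with frequencies on $V$, up to polynomial factors (Ehrenpreis (1970)). Härkönen, Lange-Hegermann, and Raiţă (2023) use this to construct priors when the system is known. Doumèche (2026) obtains the effective dimension $d-1$ for kernel estimators built from certain known elliptic and hyperbolic operators.

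Sigmoid nodes produce real exponentials in the limit, whereas $V$ may have no real points. We first show that real exponentials are enough.

In this section we map $Q$ affinely onto $[-1,1]^d$. This changes $P$ but not $m$. Put $Q_\lambda=[-\lambda,\lambda]^d$. Let $\mathcal E(K)$ be the closure in $C(Q)$ of the sums $\sum_{j\le K}c_je^{a_j\cdot z}$ with $c_j\in\mathbb C$ and $a_j\in\mathbb R^d$. Since $e^b\sigma(a\cdot z-b)\to e^{a\cdot z}$ uniformly as $b\to\infty$,

$$f\in\mathcal E(K)\quad\Longrightarrow\quad\operatorname{dist}_\infty(\operatorname{Re}f,\mathcal F(K))=0.\tag{2.1}$$

The next lemma combines the difference quotients of Mhaskar (1996) with a deformation which makes complex frequencies real.

**Lemma 2.1** *Let $\phi$ be holomorphic near $0\in\mathbb C^m$, with values in $\mathbb C^d$ and $\phi(0)=0$. For integers $S,R\ge1$ let $E(\phi,S,R)$ be the complex span of the functions*

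$$z^\kappa\,\partial_s^\gamma e^{\phi(s)\cdot z}\big|_{s=0},\qquad|\gamma|<S,\quad|\kappa|<R.$$

*Then $E(\phi,S,R)\subset\mathcal E(2^dS^mR^d)$.*

**Proof:** Write $\phi=\phi'+i\phi''$, where $\phi'$ and $\phi''$ have real Taylor coefficients. Put $r_j=(\varepsilon^2-\phi_j''(s)^2)^{1/2}$ and

$$e_\varepsilon(s,z)=e^{\phi'(s)\cdot z}\prod_{j=1}^d\Big(\cosh(r_jz_j)+i\phi_j''(s)\frac{\sinh(r_jz_j)}{r_j}\Big).$$

This is even and entire in each $r_j$, hence holomorphic in $(\varepsilon,s,z)$. Also $e_0(s,z)=e^{\phi(s)\cdot z}$.

An element of $E(\phi,S,R)$ is the value at $(s,v)=0$ of a differential operator applied to $e^{v\cdot z}e_0(s,z)$. The operator has order less than $S$ in $s$ and less than $R$ in $v$. Replacing $e_0$ by $e_\varepsilon$, with small $\varepsilon>0$, causes an arbitrarily small uniform error.

Fix $\varepsilon$. Replace the derivatives by difference quotients on a real grid of $S^mR^d$ points which shrinks to the origin. Since $\phi''(0)=0$, all $r_j$ are eventually real and nonzero on the grid. At each grid point, $e^{v\cdot z}e_\varepsilon(s,z)$ is then a combination of $2^d$ real exponentials. □

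**Lemma 2.2** *For every $B>0$ there is $C$ with the following property. For $N\ge2$ there is a linear space $E\subset\mathcal E(CN^m\log^dN)$ such that, whenever $|\zeta|\le N$ and $\operatorname{dist}(\zeta,V)\le1$, some $g\in E$ satisfies*

$$|e^{\zeta\cdot z}-g(z)|\le N^{-B}|e^{\zeta\cdot z}|\qquad(z\in Q).$$

**Proof:** We may add the spaces belonging to the finitely many components of $V$, so assume that $V$ is irreducible. If it is a point, Taylor polynomials of degree $C\log N$ suffice, by Lemma 2.1 with $\phi=0$. Otherwise choose a regular point $\zeta_0$ and a local parametrization $s\mapsto\zeta_0+\phi(s)$ of $V$.

We claim that there is $\vartheta<1$ such that every entire $F$ with $F(\zeta_0+\phi(s))=O(|s|^S)$ satisfies

$$\max_{\zeta\in V,\ |\zeta|\le N+1}|F(\zeta)|\le\vartheta^S\max_{|\zeta|\le CN}|F(\zeta)|.\tag{2.2}$$

We use two standard facts (see Chirka (1989)). The regular part of $V$ is connected. There is also an affine map $\pi$ which makes $V$ a finite branched covering of $\mathbb C^{\dim V}$, with $|\zeta|\le C(1+|\pi\zeta|)$ on $V$. We may assume that the covering is unbranched over a closed ball with centre $0$ and radius $r_0$.

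Assume $F\not\equiv0$ on $V$, and put

$$M(r)=\max\{|F(\zeta)|:\ \zeta\in V,\ |\pi\zeta|\le r\}.$$

The maximum of $\log|F|$ over a fibre of $\pi$ is a plurisubharmonic function of the base point. Hence $\log M(r)$ is convex in $\log r$.

Choose a connected, relatively compact open subset of the regular part which contains $\zeta_0$ and $V\cap\{|\pi|\le r_0\}$. It lies in $\{|\pi|\le r_1\}$ for some $r_1>r_0$. The Schwarz lemma gives $|F|\le2^{-S}M(r_1)$ on a fixed neighbourhood of $\zeta_0$ in $V$. The three-balls inequality along finitely many charts then gives $M(r_0)\le\vartheta^SM(r_1)$. By convexity, $M(r)\le\vartheta^SM(rr_1/r_0)$ for all $r\ge r_0$. This proves (2.2).

Now let $\mu$ be a complex measure of norm one on $Q$ which annihilates $E(\phi,S,1)$. Then (2.2) applies to $F(\zeta)=\int e^{(\zeta-\zeta_0)\cdot z}d\mu(z)$. By the Hahn–Banach theorem,

$$\operatorname{dist}_\infty\big(e^{(\zeta_1-\zeta_0)\cdot z},E(\phi,S,1)\big)\le\vartheta^Se^{CN}\qquad(\zeta_1\in V,\ |\zeta_1|\le N+1).$$

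For $\zeta$ as in the lemma, write $e^{\zeta\cdot z}=e^{(\zeta_1-\zeta_0)\cdot z}e^{v\cdot z}$ with such a $\zeta_1$ and $|v|\le|\zeta_0|+1$. Approximate the first factor as above, and the second by its Taylor polynomial of degree less than $R$. Since $|e^{\zeta\cdot z}|\ge e^{-CN}$, it suffices to take $S$ a large multiple of $N$ and $R$ a large multiple of $\log N$. Lemma 2.1 applies to $E=E(\phi,S,R)$. □

The next lemma is a weak form of Ehrenpreis' principle. Its proof specializes the weighted division formulas of Berndtsson and Andersson (1982) and Berndtsson and Passare (1989). We include it because we need the bounds. Write $\zeta=\eta+i\xi$ and $\hat\mu(\zeta)=\int\mu(z)e^{\zeta\cdot z}dz$, and let $d\zeta$ be Lebesgue measure on $\mathbb C^d$.

**Lemma 2.3** *There are $s$ and $C$, depending only on $P$, with the following property. Let $\frac12\le\lambda\le1$, and let $g\in C^\infty(Q_\lambda)$ solve $P_j(\partial)g=0$ for all $j$. Then there is a function $G$, vanishing where $\operatorname{dist}(\zeta,V)>1$, such that*

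$$|G(\zeta)|\le C\|g\|_{C^s(Q_\lambda)}(1+|\zeta|)^se^{-\lambda|\eta|_1}$$

*and $\int\mu g\,dz=\int\hat\mu\,G\,d\zeta$ for every $\mu\in C^\infty(\mathbb R^d)$ supported in $Q_\lambda$.*

**Proof:** Put $y=(\lambda\tanh\eta_j)_{j\le d}$, so that $y\cdot\eta\ge\lambda|\eta|_1-d$. Choose a smooth $\chi$ with bounded derivatives, equal to $1$ within distance $1/3$ of $V$ and to $0$ beyond distance $1$. The inequality of Hörmander (1958) states that

$$\sum_j|P_j(\zeta)|^2\ge c(1+|\zeta|)^{-C}\operatorname{dist}(\zeta,V)^{C'}.$$

Thus the functions $u_j=(1-\chi)\overline{P_j}/\sum_l|P_l|^2$ and their derivatives grow at most polynomially.

Choose polynomial vectors $H_j$ with $P_j(\omega)-P_j(\zeta)=H_j(\zeta,\omega)\cdot(\omega-\zeta)$, and put $v=\sum_ju_jH_j$. Then

$$1+v\cdot(\omega-\zeta)=\chi(\zeta)+\sum_ju_j(\zeta)P_j(\omega).\tag{2.3}$$

Fix $\omega\in\mathbb C^d$. Let $Y=y+\tau v$, and let $D$ and $D_{jl}$ be the determinant and cofactors of the matrix $(\bar\partial_lY_j)$, where $\bar\partial_l=\partial/\partial\bar\zeta_l$. The identities $\sum_l\bar\partial_lD_{jl}=0$ and $\sum_lD_{jl}\bar\partial_lY_{j'}=\delta_{jj'}D$ give

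$$\partial_\tau\big(e^{Y\cdot(\omega-\zeta)}D\big)=\sum_l\bar\partial_l\Big(e^{Y\cdot(\omega-\zeta)}\sum_jv_jD_{jl}\Big).$$

The function $\hat\mu$ is entire, and $\hat\mu(\zeta)e^{-\lambda|\eta|_1}$ decreases faster than every power of $|\zeta|$. Integration by parts therefore shows that

$$\int\hat\mu(\zeta)\,\partial_\tau^r\big(e^{Y\cdot(\omega-\zeta)}D\big)\big|_{\tau=0}\,d\zeta=0\qquad(r\ge1).$$

For $r=0$ the integral equals $\pi^d\hat\mu(\omega)$. Indeed $\int\hat\mu(\zeta)e^{-y\cdot\zeta}d\xi=(2\pi)^d\mu(y)$, and $D|_{\tau=0}\,d\eta=2^{-d}dy$. Applying $(1+\partial_\tau)^{d+1}$, we obtain

$$\pi^d\hat\mu(\omega)=\int\hat\mu(\zeta)e^{y\cdot(\omega-\zeta)}\Big[\big(1+v\cdot(\omega-\zeta)+\partial_\tau\big)^{d+1}D\Big]_{\tau=0}d\zeta.$$

Since $D$ has degree at most $d$ in $\tau$, the bracket equals (2.3) times a polynomial $\Pi(\zeta,\omega)$ in $\omega$ whose coefficients grow at most polynomially in $\zeta$. Hence

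$$\pi^d\int\mu g\,dz=\int\hat\mu(\zeta)e^{-y\cdot\zeta}\Big[\Big(\chi(\zeta)+\sum_ju_j(\zeta)P_j(\partial)\Big)\Pi(\zeta,\partial)g\Big](y)\,d\zeta$$

for every $g(z)=e^{\omega\cdot z}$. Both sides are continuous on $C^s(Q_\lambda)$ for large $s$, and the exponentials span a dense subspace. So the identity holds for every smooth $g$. For a solution only the term with $\chi$ remains, and this term defines $G$. □

**Theorem 2.4 (dimension reduction by unrestricted nets)**
*For every system $P$, all $p$ and $q$, and $K\ge2$,*

$$\sup_{f\in W^p_q(P)}\operatorname{dist}_q(f,\mathcal F(K))\le C\Big(\frac{\log^{2d}K}{K}\Big)^{p/m}.\tag{2.4}$$

**Proof:** Let $h>0$ be small and $\ell=\lceil A\log(1/h)\rceil$, with a large constant $A$. Fix a smooth probability density $\mu_1$ supported in $Q_{1/4}$. Let $\mu_2$ be the $\ell$-fold convolution power of $\ell^d\mu_1(\ell\,\cdot)$. It is supported in $Q_{1/4}$, and

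$$|\hat\mu_2(\zeta)|\le e^{|\eta|_1/4}\min(1,C_1\ell/|\zeta|)^\ell.$$

Define

$$F_\varepsilon(z)=\int f(z+\varepsilon v)(\mu_1*\mu_2)(v)\,dv,\qquad f_h(z)=\sum_{j=1}^p(-1)^{j-1}\binom pjF_{jh}\big((1-jh)z\big).$$

Up to sign, $f(z)-f_h(z)$ is an average of $p$-th differences of $f$ at $z$ with step $h(v-z)$. For $0\le\tau\le p$ the map $z\mapsto z+\tau h(v-z)$ sends $Q$ into itself and has Jacobian at least $2^{-d}$. The integral formula for differences thus gives

$$\|f-f_h\|_q\le Ch^p.\tag{2.5}$$

Differentiating $\mu_1$ shows that, for bounded $f$,

$$\|\nabla f_h\|_\infty\le C\|f\|_\infty/h.\tag{2.6}$$

Let $\varepsilon=jh$ with $1\le j\le p$. The function $g=\int f(\cdot+\varepsilon v)\mu_1(v)\,dv$ is a smooth solution on $Q_{1-\varepsilon/2}$, with $C^s$-norm at most $Ch^{-s-d}$. By Lemma 2.3,

$$F_\varepsilon(z)=\int e^{\zeta\cdot z}\hat\mu_2(\varepsilon\zeta)G(\zeta)\,d\zeta\qquad(z\in Q_{1-\varepsilon}).$$

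The supremum of the integrand over these $z$ is at most

$$Ch^{-s-d}(1+|\zeta|)^s\min\big(1,C_1\ell/(h|\zeta|)\big)^\ell.$$

Put $N=eC_1\ell/h$. If $A$ is large, the integral of this bound over $|\zeta|>N$ is at most $h^p$. Its integral over $|\zeta|\le N$ is at most $N^C$.

Distance to a linear space is a seminorm. Lemma 2.2 with large $B$ therefore places $F_\varepsilon$ within $2h^p$ of $E$, uniformly on $Q_{1-\varepsilon}$. Use (2.1), substitute $(1-jh)z$ for $z$, and sum over $j$. This gives a net $g_h$ with

$$\|f_h-g_h\|_\infty\le Ch^p,\qquad g_h\in\mathcal F\big(Ch^{-m}\log^{2d}(1/h)\big).\tag{2.7}$$

Together with (2.5) this proves (2.4). □

## 3 Neural nets with bounded coefficients

Lower bounds based on sign patterns, as in Maiorov and Meir (2000), apply equally to bounded and unbounded coefficients. We need an argument which distinguishes the two. It uses waves which oscillate in $x$ and fade quickly in $t$. Such evanescent waves also appear in Parolin, Huybrechs, and Moiola (2023), in connection with the large coefficients of plane wave expansions for the Helmholtz equation. Here the nodes may be chosen freely for the given function.

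The idea is as follows. To reproduce a wave of frequency $N$, a net needs nodes at about $N$ positions on the face $t=0$. To make the wave fade, it needs about $N$ inclinations at each position. Where there are fewer, a product of Blaschke type gives a test function which annihilates the nodes but still detects the wave.

In this section we translate $Q$ to $[0,1]\times[-\frac12,\frac12]^k$.

**Proposition 3.1** *For $0<\gamma<1$ there are $A,c>0$, depending only on $d$ and $\gamma$, with the following property. Let $\beta\ge1$, $N\ge2$ and $w:=A\log(\beta N)/N\le1$. Let $\xi_\nu\in\mathbb R^k$ and $\lambda_\nu\in\mathbb C$, $1\le\nu\le M$, satisfy*

$$N\le|\xi_\nu|\le2N,\qquad\operatorname{Re}\lambda_\nu\ge\gamma N,\qquad|\lambda_\nu|\le N/\gamma.$$

*Suppose that the lines $\mathbb R\xi_\nu$ make pairwise angles of at least $3w$. Then*

$$f(t,x)=\sum_{\nu=1}^M\operatorname{Re}e^{i\xi_\nu\cdot x-\lambda_\nu t}$$

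*satisfies $\|f\|_{W^p_2}\le C_pN^p\sqrt{M/N}$ for all $p\ge0$, and*

$$\operatorname{dist}_2(f,\mathcal F(\beta,K))\ge c\sqrt{M/N}\qquad\text{if }K\le cM/w^2.\tag{3.1}$$

**Proof:** The $\xi_\nu$ are 1-separated, so the functions $e^{i\xi_\nu\cdot x}$ satisfy Bessel's inequality on the unit cube with a constant depending only on $k$. Integration over $t$ gives the Sobolev bound.

For (3.1), put $\ell=\lfloor wN/A_1\rfloor$. We first choose the constant $A_1$ large and then $A$ much larger. Call a quantity *negligible* if it is bounded by $N^Ce^{-\ell}$, with $C$ independent of $A$. Since $M\le CN^{k-1}$, a negligible quantity remains arbitrarily small after multiplication by $M(M+\beta)$, once $A$ is large. Fix $g\in\mathcal F(\beta,K)$.

*Step 1: cutoff functions.* Convolving an indicator function $2\ell$ times with a narrow smooth bump gives a smooth $a:\mathbb R\to[0,1]$ with

$$a=1\text{ on }[N,2N],\qquad\operatorname{supp}a\subset[N/2,3N],\qquad|a^{(r)}|\le(C\ell/N)^r\quad(r\le2\ell).$$

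The function $\psi(u)=(2\pi)^{-1}\int a(\rho)e^{-i\rho u}d\rho$ has vanishing moments and satisfies

$$|\psi(u)|\le CN\min\big(1,C\ell/(N|u|)\big)^{2\ell}.$$

We claim that, uniformly in $\theta\in\mathbb R$,

$$\int\psi(u)\,\sigma(\theta(u-u_0))\,du\quad\text{is negligible if }|u_0|\ge w/2.\tag{3.2}$$

Indeed $\sigma$ is bounded and holomorphic on the double sector $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|$. So $\sigma(\theta(u-u_0))$ is bounded on the real line and on the disc $|u|\le|u_0|/2$. For all real $u$ it thus differs from its Taylor polynomial of degree $\ell-1$ at $0$ by at most $C(4|u|/|u_0|)^\ell$. The integral is therefore at most

$$C\ell\,\big(C\ell/(N|u_0|)\big)^\ell\le C\ell\,(C/A_1)^\ell.$$

This proves (3.2).

We also need a function $\chi$ on $\mathbb R^{k-1}$ with

$$\int\chi=1,\qquad\|\chi\|_2\le C,\qquad\int_{|v|>1/8}|\chi|\ \text{ negligible},$$

whose Fourier transform is supported in $|\omega|\le wN/4$. Take the uniform density on $|v|\le1/16$, and multiply its Fourier transform by a cutoff which equals $1$ at $0$ and is supported in that ball. As above, the cutoff can be chosen with values in $[0,1]$ and derivatives of order $r\le\ell$ bounded by $(C/A_1)^r$. Its inverse transform is at most $CN^{k-1}(C/(A_1|v|))^\ell$, which gives the tail bound. If $k=1$, the variable $v$ and the factor $\chi$ are omitted.

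*Step 2: most positions are close to few nodes.* For given $\nu$ use orthonormal coordinates $x=(u,v)$ with $u=\xi_\nu\cdot x/|\xi_\nu|$. If the $j$-th node of $g$ depends on $u$, write it as

$$\sigma\big(\theta_j(u+s_jt+\omega_j\cdot v-u_j)\big).$$

Call such a node *close to* $(\nu,b)$ if $|\omega_j|\le w$ and $|u_j-b|\le w$. Let $J(\nu,b)$ be the number of close nodes.

By the separation of the lines, a node can satisfy $|\omega_j|\le w$ for at most one $\nu$. Hence $\sum_\nu\int J(\nu,b)\,db\le2wK$. For a small constant $\varepsilon=\varepsilon(\gamma)$ let

$$I_\nu=\{b:\ |b|\le1/8,\ wJ(\nu,b)\le\varepsilon\}.$$

If $K\le\varepsilon M/(16w^2)$, Markov's inequality gives

$$\sum_\nu|I_\nu|\ge M/8.\tag{3.3}$$

*Step 3: a one-sided kernel.* Put $s^*_\nu=\lambda_\nu/|\xi_\nu|$. For $b\in I_\nu$ define

$$\Omega_{\nu,b}(s)=\Big(\frac{1+s^*_\nu}{1+s}\Big)^2\prod_{j\text{ close to }(\nu,b)}\frac{s+is_j}{s+is_j+w(1+|s_j|)}.$$

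At $s=s^*_\nu$ each denominator in the product has modulus at least $c(1+|s_j|)$, because $\operatorname{Re}s^*_\nu\ge\gamma/2$ and $|s^*_\nu|\le1/\gamma$. So each factor is $1+O(w)$. For small $\varepsilon$ it follows that

$$\operatorname{Re}\Omega_{\nu,b}(s^*_\nu)\ge1/2.\tag{3.4}$$

We also have

$$|\Omega_{\nu,b}(s)|\le C(1+|s|)^{-2}\qquad\text{if }\operatorname{Re}s\ge-\tfrac w8(1+|s|).\tag{3.5}$$

To see this, consider the $j$-th factor. If $1+|s|\le4(1+|s_j|)$, then $\operatorname{Re}s\ge-\frac w2(1+|s_j|)$, and the factor has modulus at most $1$. Otherwise its denominator has modulus at least $2(1+|s_j|)$, and the factor has modulus at most $1+w$. There are at most $\varepsilon/w$ factors, so (3.5) follows.

Now put

$$H_{\nu,b}(t,u)=\frac1{(2\pi)^2}\iint a(\rho)\,\Omega_{\nu,b}(i\tau/\rho)\,e^{i\tau t-i\rho u}\,d\tau\,d\rho.$$

This vanishes for $t<0$, since $\Omega_{\nu,b}$ is holomorphic and decays in the right half plane.

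By (3.5), $\Omega_{\nu,b}(i\tau/\rho)$ is holomorphic in a polydisc of radius $cwN$ around each real point with $\rho\in[N/2,3N]$, and is bounded there by $C(1+|\tau|/N)^{-2}$. Cauchy's estimates and Leibniz' rule bound the $\ell$-th derivative of $a(\rho)\Omega_{\nu,b}(i\tau/\rho)$ in either variable by $C(C/A_1)^\ell(1+|\tau|/N)^{-2}$. Consequently

$$|H_{\nu,b}(t,u)|\le CN^2\min\Big(1,\frac{C}{A_1\max(|t|,|u|)}\Big)^\ell.\tag{3.6}$$

In particular $H_{\nu,b}$ is integrable. Fourier inversion and continuation in $\lambda$ give

$$\iint H_{\nu,b}(t,u)e^{i\rho u-\lambda t}\,dt\,du=a(\rho)\,\Omega_{\nu,b}(\lambda/\rho)\qquad(\operatorname{Re}\lambda\ge0).\tag{3.7}$$

Taking $\lambda=-i\rho s$ identifies the image of $H_{\nu,b}$ under the map $(t,u)\mapsto u+st$. For real $s$ and bounded measurable $\varphi$ we obtain

$$\iint H_{\nu,b}(t,u)\varphi(u+st)\,dt\,du=\Omega_{\nu,b}(-is)\int\psi(u)\varphi(u)\,du.\tag{3.8}$$

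*Step 4: the test function.* Let $\Phi=\sum_\nu\Phi_\nu$, where in the coordinates belonging to $\nu$

$$\Phi_\nu(t,x)=\chi(v)\int_{I_\nu}e^{-i|\xi_\nu|b}H_{\nu,b}(t,u-b)\,db.$$

It vanishes for $t<0$. By (3.6) and the choice of $\chi$, the integral of $|\Phi|$ outside $Q$ is negligible.

The Fourier transform of $\Phi_\nu$ in $x$ is supported in the cone of half-angle $w$ around $\xi_\nu$. These cones do not overlap, and the $\nu$-th contains none of the vectors $\pm\xi_{\nu'}$ except $\xi_\nu$. Thus (3.3), (3.4) and (3.7) give

$$\operatorname{Re}\int_{\mathbb R^d}\Phi f=\frac12\sum_\nu\int_{I_\nu}\operatorname{Re}\Omega_{\nu,b}(s^*_\nu)\,db\ge\frac M{32}.\tag{3.9}$$

Next use Plancherel's theorem, substitute $\tau=\rho s$, and use Plancherel's theorem again in $b$:

$$\|\Phi_\nu\|_{L^2(\mathbb R^d)}^2\le CN\iint\Big|\int_{I_\nu}e^{i(\rho-|\xi_\nu|)b}\Omega_{\nu,b}(is)\,db\Big|^2d\rho\,ds\le CN\int_{I_\nu}\int|\Omega_{\nu,b}(is)|^2ds\,db\le CN.$$

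The $\Phi_\nu$ are orthogonal, so

$$\|\Phi\|_{L^2(\mathbb R^d)}\le C\sqrt{MN}.\tag{3.10}$$

*Step 5: the test function almost annihilates each node.* Integrate the $j$-th node against $\chi(v)H_{\nu,b}(t,u-b)$ over $\mathbb R^d$. There are three cases.

1. The node does not depend on $u$, or $|\omega_j|>w$. Then the Fourier transform of the kernel vanishes on the line spanned by the weight vector of the node, and the integral is zero.
2. The node is close to $(\nu,b)$. Then the integral is zero by (3.8), since $\Omega_{\nu,b}(-is_j)=0$.
3. We have $|\omega_j|\le w$ and $|u_j-b|>w$. For $|v|\le1/8$ this implies $|u_j-\omega_j\cdot v-b|\ge w/2$, so (3.8) and (3.2) give a negligible contribution. The contribution of $|v|>1/8$ is negligible as well.

Hence $|\int_{\mathbb R^d}\Phi g|$ is at most $\beta$ times a negligible quantity. For $t\ge0$ we have $|f-g|\le M+\beta$. For large $A$, (3.9) therefore yields $|\int_Q\Phi(f-g)|\ge M/64$. Now (3.1) follows from (3.10) and the Cauchy–Schwarz inequality. □

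Each wave thus costs about $N^2$ nodes, and the costs of different waves add. With unrestricted coefficients, about $N$ waves whose frequencies lie on one curve can share $O(N)$ nodes.

**Theorem 3.2 (cubic gap)**
*Let $r=\min(d,3)$. For all $K\ge2$ and $\beta\ge1$ there is a net $f\in\mathcal F(K)$ with $\|f\|_2=1$ and $\|f\|_\infty\le CK$ such that*

$$\operatorname{dist}_2(f,\mathcal F(\beta,K'))\ge c\qquad\text{whenever}\qquad K'\le c\Big(\frac K{\log(\beta K)}\Big)^r.\tag{3.11}$$

*The constants depend only on $d$.*

**Proof:** We may assume that $K/\log(\beta K)$ exceeds a large constant. Otherwise (3.11) concerns only $K'=0$, and $f=1$ will do.

Let $N=c_0K$ with small $c_0$. Take $w$ from Proposition 3.1, with $\gamma=1/2$ and with $\beta K$ in place of $\beta$. For $d=2$ put $\phi(s)=s(-1,i)$, $M=1$ and $s_1=1$. For $d\ge3$ put

$$\phi(s)=s\,(-1,\ i\cos s,\ i\sin s,\ 0,\dots,0),$$

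and choose $M\asymp1/w$ points $s_\nu\in[1,2]$ at mutual distances at least $3w$. The function

$$f_0(z)=\sum_\nu\operatorname{Re}e^{N\phi(s_\nu)\cdot z}$$

satisfies the assumptions of Proposition 3.1. Hence $\|f_0\|_2\asymp\sqrt{M/N}$, and its distance from $\mathcal F(\beta K,K')$ is at least $c\|f_0\|_2$ for $K'\le cw^{-r}$.

For $z\in Q$, the entire function $s\mapsto e^{N\phi(s)\cdot z}$ is bounded by $e^{CN}$ on $|s|\le4$. Its Taylor polynomial of degree less than $S=\lceil C'N\rceil$ therefore approximates it on $|s|\le2$ within $e^{-N}/M$. The sum of these polynomials, evaluated at the $s_\nu$, lies in $E(N\phi,S,1)$.

By Lemma 2.1 and (2.1), there is a net $f_1$ with $2^dS\le K$ nodes and $\|f_1-f_0\|_\infty\le2e^{-N}$. Put $f=f_1/\|f_1\|_2$. Since $\|f_1\|_2\le K$, (3.11) follows. Finally, $\|f\|_\infty\le C\sqrt{MN}\le CK$. □

For $d\ge3$, keeping the number of nodes within a constant factor of $K$ thus requires $\beta\ge\exp(cK^{2/3})$ for large $K$.

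Now let $P$ be a single polynomial with principal part $P_0$, and assume:

$$\text{for some }\xi^0\in\mathbb R^k\text{, the polynomial }\tau\mapsto P_0(\tau,\xi^0)\text{ is nonzero and has a non-real root.}\tag{3.12}$$

Every elliptic operator satisfies (3.12). After a permutation of the coordinates, so do the wave and heat operators with at least two space variables.

**Theorem 3.3 (no dimension reduction with bounded coefficients)**
*Under (3.12), for all $K\ge2$ and $\beta\ge1$,*

$$\sup_{f\in W^p_2(P)}\operatorname{dist}_2(f,\mathcal F(\beta,K))\ge c\,\big(K^{1/d}\log(\beta K)\big)^{-p}.\tag{3.13}$$

**Proof:** We may take $|\xi^0|=1$ and a root $\tau_0$ with $\operatorname{Im}\tau_0>0$. As $N\to\infty$ and $\theta\to\xi^0$, the polynomials $(iN)^{-\deg P}P(iN\tau,iN\theta)$ converge to $P_0(\tau,\xi^0)$. By Hurwitz' theorem they have a root $\tau(\theta)$ within $\frac12\operatorname{Im}\tau_0$ of $\tau_0$, for all large $N$ and all unit vectors $\theta$ in a fixed neighbourhood of $\xi^0$.

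The waves with $\xi=N\theta$ and $\lambda=-iN\tau(\theta)$ solve the equation. They satisfy the bounds of Proposition 3.1 with a fixed $\gamma$. Suppose that $N/\log(\beta N)$ is large. Apply the proposition with $\beta N^{p+d}$ in place of $\beta$ and with $M\asymp w^{1-k}$ separated directions. Multiplying the resulting function by $cN^{-p}\sqrt{N/M}$ gives $f_N\in W^p_2(P)$ with

$$\|f_N\|_2\le CN^{-p},\qquad\|f_N\|_\infty\le CN^{k/2-p},\tag{3.14}$$

$$\operatorname{dist}_2(f_N,\mathcal F(\beta,K))\ge cN^{-p}\qquad\text{if }K\le c\,\big(N/\log(\beta N)\big)^d.\tag{3.15}$$

Take for $N$ a large multiple of $K^{1/d}\log(\beta K)$. □

By Theorem 2.4, unrestricted nets achieve the exponent $p/(d-1)$ on the same class. The next proposition shows that the exponent $p/d$ in (3.13) is exact for moderate $\beta$. The rate in it is well known; see Maiorov and Meir (2000) and Fu and Wang (2026). We give a short proof to keep track of the coefficients.

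**Proposition 3.4** *For $f$ in the unit ball of $W^p_2(Q)$ and $K\ge2$,*

$$\operatorname{dist}_2(f,\mathcal F(\beta,K))\le C(K^{-1/d}\log K)^p$$

*with $\beta=K^C$. If $p>d/2+1$, one can take $\beta=C\log^2K$.*

**Proof:** Fix a large $B$. For $1\le R\le N$, write a frequency of maximum norm at most $R$ as $\rho\theta$, with $0\le\rho\le R$ and $|\theta|_\infty=1$. Interpolate $e^{i\rho\theta\cdot z}$ in $\theta$ at Chebyshev points, with degree $C\log N$, on cells of side about $1/R$. This leaves $C(R\log N)^{d-1}$ fixed directions. The error is at most $N^{-B}$, and the Lebesgue constant is at most $C\log N$.

The function $\varphi(u)=\sigma(u+1)-\sigma(u-1)$ has Fourier transform $\tilde\varphi(\omega)=2\pi\sin\omega/\sinh\pi\omega$. Poisson's formula gives, for $|\omega|\le1$,

$$h\sum_je^{i\omega jh}\varphi(u-jh)=\tilde\varphi(\omega)e^{i\omega u}+O(e^{-1/h}),$$

and $\tilde\varphi(\omega)\ge c$ there. Take $u=R\theta\cdot z$, $\omega=\rho/R$ and $1/h=C\log N$. Keep the terms with $|jh|\le C(R+\log N)$. Each of our exponentials is now approximated within $CN^{-B}$, with coefficient sum at most $CR\log^2N$, from one common set of $CR^{d-1}(R+\log N)\log^dN$ nodes.

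Extend $f$ to a periodic Sobolev function on a larger cube. Truncating its Fourier series at frequency $N$ costs $CN^{-p}$. Apply the construction to each dyadic block and take real parts. This uses $C(N\log N)^d$ nodes, with coefficient sum at most

$$C\log^2N\sum_{|\omega|_\infty\le N}(1+|\omega|)|\hat f(\omega)|.$$

The last sum is always at most $N^C$, and it is bounded if $p>d/2+1$. □

## 4 Complexity regularized neural net estimators

To control the stochastic error without restricting any weight, we round the inputs and the output of the net. Let $[z]=\lfloor nz\rfloor/n$ coordinatewise, let $T_L$ denote truncation at $\pm L$, and put

$$\bar g(z)=\frac1n\big\lfloor n\,T_Lg([z])\big\rfloor,\qquad\mathcal G(\beta,K)=\{\bar g:\ g\in\mathcal F(\beta,K)\},\qquad\mathcal G(\beta,0)=\{0\}.$$

These sets are finite. The argument of Bartlett and Williamson (1996) gives, with $C_0=C_0(d,L)$,

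$$\log|\mathcal G(\infty,K)|\le C_0K\log n\qquad(K\le n,\ n\ge2).\tag{4.1}$$

Indeed $\bar g$ is determined by $O(n^{d+1})$ inequalities $g(z)\ge v$ at grid points. After clearing denominators, these are polynomial inequalities of degree $O(nK)$ in the $(d+2)K$ variables $c_j$, $e^{-b_j}$ and $e^{-a_{jl}/n}$. By Warren (1968), $S$ inequalities of degree $D$ in $W$ variables have at most $(CSD)^W$ truth patterns.

Fix $\kappa\ge4(C_0+2)$. Let $(K^*,\alpha^*_{n,\beta})$ maximize

$$L_n(\alpha)-\kappa K\log n\qquad\text{over }0\le K\le n,\quad\alpha\in\mathcal G(\beta,K).\tag{4.2}$$

This estimator uses neither $P$ nor $p$.

**Theorem 4.1 (unrestricted and bounded ML-estimators)**

*(a) Let $P$ be any system. Suppose that $\alpha_0\in W^p_2(P)$ and $X$ has a bounded density, or that $\alpha_0\in W^p_\infty(P)$ is continuous and $X$ is arbitrary. Then, uniformly over such $\alpha_0$ with $|\alpha_0|\le L$,*

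$$E\Delta(\alpha^*_{n,\infty})\le C\Big(\frac{\log^{2d+1}n}{n}\Big)^{\frac{2p}{2p+m}}.\tag{4.3}$$

*(b) Let $P$ satisfy (3.12), so that $m=d-1$, and let $p>k/2$. Suppose that the density of $X$ is bounded above and away from zero, and that $P(U=1\mid X)\ge c$. If $1\le\beta_n=n^{o(1)}$, then for large $n$*

$$\sup_{\alpha_0\in W^p_2(P),\ |\alpha_0|\le L}E\Delta(\alpha^*_{n,\beta_n})\ge\frac{c}{\beta_n^2\log^{2p}n}\;n^{-\frac{2p}{2p+d}}.\tag{4.4}$$

**Proof:** We first derive a resolvability bound in the manner of Barron and Cover (1991). Put

$$Z=L_1(\alpha)-L_1(\alpha_0),\qquad H(\alpha)=-\log Ee^{Z/2}.$$

For $|\alpha|\le L+1$ the variable $Z$ is bounded, and $Ee^Z=1$ because $e^Z$ is a likelihood ratio. Hence

$$\Delta(\alpha)=E(e^Z-1-Z)\le CE(e^{Z/2}-1)^2\le CH(\alpha).$$

By (4.1) and the choice of $\kappa$,

$$E\sum_K\sum_{\alpha\in\mathcal G(\beta,K)}\exp\Big(\tfrac12\big(L_n(\alpha)-L_n(\alpha_0)\big)+nH(\alpha)-\tfrac\kappa4K\log n\Big)\le2.$$

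Keep only the selected term and apply Jensen's inequality. Then insert $L_n(\alpha^*_{n,\beta})\ge L_n(\alpha)+\kappa(K^*-K)\log n$. For every $K\le n$ and $\alpha\in\mathcal G(\beta,K)$ this gives

$$E\Big(\Delta(\alpha^*_{n,\beta})+\frac{K^*\log n}n\Big)\le C\Big(\Delta(\alpha)+\frac{K\log n+1}n\Big).\tag{4.5}$$

(a) Let $f_h$ and $g_h$ be as in (2.5)–(2.7), with $f=\alpha_0$. Since $|\alpha_0|\le L$,

$$|\bar g_h-\alpha_0|\le|f_h-\alpha_0|+Ch^p+C/(nh).$$

Under either assumption, (1.2) yields $\Delta(\bar g_h)\le C(h^{2p}+(nh)^{-2})$. Choose $h=(n^{-1}\log^{2d+1}n)^{1/(2p+m)}$. Then $(nh)^{-2}\le1/n$ for large $n$, and (4.3) follows from (4.5) and (2.7).

(b) Let $N=n^{1/(2p+d)}\log n$, and take $\alpha_0=f_N$ from (3.14) and (3.15) with $\beta=\beta_n$. For large $n$ we have $|\alpha_0|\le L/2$. Inequality (4.5) with $K=0$ gives

$$EK^*\le C(nN^{-2p}+1)=o\big(n^{d/(2p+d)}\big).$$

So with probability tending to one, $K^*$ satisfies the condition in (3.15). On that event $\alpha^*_{n,\beta_n}=\bar g$ for a net $g\in\mathcal F(\beta_n,K^*)$ with $\|g-\alpha_0\|_2\ge cN^{-p}$.

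It remains to account for rounding and truncation. Each node is monotone in every coordinate and takes values in $[0,1]$. Thus $\|g-g([\cdot])\|_2\le\beta_n\sqrt{d/n}$. Since $|g|\le\beta_n$ and $|\alpha_0|\le L/2$, we also have

$$|g([z])-\alpha_0(z)|\le C\beta_n\,|T_Lg([z])-\alpha_0(z)|.$$

As $\beta_nn^{-1/2}=o(N^{-p})$, it follows that $\|\bar g-\alpha_0\|_2\ge cN^{-p}/\beta_n$. Under the assumptions of (b), (1.2) gives $\Delta(\bar g)\ge c\|\bar g-\alpha_0\|_2^2$. This proves (4.4). □

For example, take one covariate and harmonic log-hazard functions. Unrestricted coefficients give the univariate rate $n^{-2p/(2p+1)}$, up to logarithms. The bound $\beta_n=\log\log n$ suggested in DR gives at best the bivariate rate $n^{-2p/(2p+2)}$, again up to logarithms.

Part (b) concerns the estimator (4.2), which penalizes the number of nodes. It does not exclude faster rates for much wider nets regularized in another way. Theorems 3.2 and 3.3 hold for every method of choosing the net. Whether the exponent $3$ in Theorem 3.2 is the largest possible remains open.
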